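# Maximal Safe Control of Discrete Event Systems under Joint Sensor-Actuator Cyber Attacks: Existence and Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety control of finite discrete event systems under joint sensor-actuator attacks with regular attack languages. Zheng, Shu and Lin proved that a specification is the upper-bound (large) language of a supervised system exactly when it is CA-controllable and CA-observable. They asked how to achieve a maximal sublanguage when these conditions fail. For finite attack languages, we prove that a maximal sublanguage is achievable whenever any safe supervisor exists. If deletions are also bounded, we construct a maximal supervisor whose decisions are computable in exponential space. For possibly infinite attack languages that preserve a suitable event count, we obtain a computable, state-estimate-based maximal supervisor. We then prove the limits of these results. Every infinite regular attack language, used together with finite ones, yields a system with safe supervisors but no maximal one. In general, the existence of a maximal supervisor is $\Sigma^1_2$-complete. Finite memory can be insufficient under all our hypotheses together, and unbounded deletions can make every maximal supervisor noncomputable.

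## I. Introduction

The controller of a cyber-physical system usually communicates with its plant over a network. An intruder on this network can falsify both the measurements and the commands. When the plant is modeled as a discrete event system [1], the designer needs a supervisor that keeps it safe under all anticipated attacks and forbids as little as possible.

Supervisors that resist sensor attacks are studied in [2], [3]. In [4], edits of both sensor readings and actuator commands are handled by a reduction to conventional supervisory control.

Zheng, Shu and Lin [5] introduced a general model, now called ALTER, in which the observation of a transition may be replaced by any word of an attack language. They measure a supervisor by its *large language*, an upper bound on the attacked behavior. Their main theorem says that a specification $K$ is the large language of some supervisor if and only if $K$ is CA-controllable and CA-observable. Analogous conditions have since been found for the small language [6], for deterministic and nonblocking control [7], and for coordination control [8].

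Two questions were left open in [5]: how to check CA-observability, and how to achieve a maximal sublanguage when the conditions fail. The first is answered in [9], which is the work closest to ours. That paper also shows that CA-observability is closed under neither union nor intersection, and it computes an achievable sublanguage of $K$. Maximality is not among its stated results.

Without attacks, the second question is well understood. Maximal supervisors can be computed online [10] and can be chosen finite-state [11], and maximality of a given finite-state supervisor is decidable [12].

This paper addresses the second question under attacks. Call $K$ *feasible* if some supervisor is safe. Our contributions relative to [5]–[9] are the following.

1. For finite attack languages, we extend the main theorem of [5] to all specifications: a maximal supervisor exists if and only if $K$ is feasible. It can be chosen computable if deletions are bounded (Theorem 1). When the conditions of [5] hold, its large language is $K$.
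2. For count-preserving attacks and feasible $K$, an explicit state-estimate-based supervisor is maximal, even if the attack languages are infinite (Theorem 2).
3. The finite attack languages in Theorem 1 cannot be supplemented by even one infinite regular language (Theorem 3). For unrestricted regular attack languages, existence is $\Sigma^1_2$-complete, so no decidable condition characterizes it (Theorem 4).
4. The supervisors of Theorems 1 and 2 cannot always be made finite-state (Theorem 5). Computability in Theorem 1 fails without the bound on deletions (Theorem 6).

Section II recalls the model, and Section III states the problem. Sections IV and V construct maximal supervisors. Section VI treats infinite attack languages, and Section VII treats implementation. Section VIII concludes. The proofs are collected in the appendices.

## II. Discrete event systems under cyber attacks

We use the model of [5]. The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with language $L(G)$. The sets of controllable, uncontrollable and observable events are $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o$. The natural projection is $P:\Sigma^*\to\Sigma_o^*$. A language is *closed* if it contains all prefixes of its strings.

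Each attackable observable transition $tr$ has a nonempty regular *attack language* $A_{tr}\subseteq\Sigma_o^*$. For any other transition $tr=(q,\sigma,q')$, put $A_{tr}=\{P(\sigma)\}$. We write $A(\sigma)$ when the language depends only on the event. If $s\in L(G)$ follows the transitions $tr_1,\dots,tr_n$, its possible observations are
$$\Phi(s)=A_{tr_1}A_{tr_2}\cdots A_{tr_n}.$$

The attacker can also override the commands for the events in a set $\Sigma_c^a\subseteq\Sigma_c$. Thus only the events in
$$\Sigma_r=\Sigma_c-\Sigma_c^a$$
can be disabled reliably. A *supervisor* is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ that lists the enabled events.

**Definition 1** ([5], in the equivalent form derived in its Appendix C). The *large language* $L_a(\mathcal S)$ contains $\varepsilon$, and
$$
\begin{aligned}
s\sigma\in L_a(\mathcal S)\iff{}& s\in L_a(\mathcal S)\wedge s\sigma\in L(G)\\
&\wedge\big(\sigma\notin\Sigma_r\vee(\exists t\in\Phi(s))\,\sigma\in\mathcal S(t)\big).
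\end{aligned}\tag{1}
$$

This language is written $L_a(\mathcal S^a/G)$ in [5]. It is monotone in $\mathcal S$. Decisions outside $\Sigma_r$ do not affect it, so we assume $\Sigma-\Sigma_r\subseteq\mathcal S(t)$ throughout.

**Definition 2** ([5]). A closed language $M\subseteq L(G)$ is *CA-controllable* if $M(\Sigma-\Sigma_r)\cap L(G)\subseteq M$. It is *CA-observable* if for every $s\sigma\in M$ there is $t\in\Phi(s)$ such that
$$(\forall s'\in M)\quad t\in\Phi(s')\wedge s'\sigma\in L(G)\Rightarrow s'\sigma\in M.\tag{2}$$

For any closed $M\subseteq L(G)$, define
$$\mathcal S_M(t)=\Sigma-\{\sigma\in\Sigma_r:(\exists s\in M)\ t\in\Phi(s)\wedge s\sigma\in L(G)-M\}.\tag{3}$$

The next statement is the main theorem of [5]. Because we apply it to nonregular languages, Appendix A includes a short proof.

**Proposition 1** ([5, Theorem 3]). A nonempty closed language $M\subseteq L(G)$ is the large language of some supervisor if and only if it is CA-controllable and CA-observable. In that case $L_a(\mathcal S_M)=M$.

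A supervisor is *finite-state* if each set $R_\sigma=\{t:\sigma\in\mathcal S(t)\}$ is regular. It is *computable* if each $R_\sigma$ is decidable.

We need two automata constructions. First, $\Phi(L)$ is effectively regular for regular $L\subseteq L(G)$, by substitution of the attack languages. Second, given an automaton for $R\subseteq\Sigma_o^*$, the language
$$\Phi^{-1}(R)=\{s\in L(G):\Phi(s)\cap R\ne\emptyset\}$$
is accepted by a nondeterministic product automaton. It has a $\sigma$-transition from $(q,x)$ to $(q',x')$ whenever some word of $A_{(q,\sigma,q')}$ leads from $x$ to $x'$. By (1),
$$L_a(\mathcal S)=L(G)-\bigcup_{\sigma\in\Sigma_r}\big(\Sigma^*-\Phi^{-1}(R_\sigma)\big)\sigma\Sigma^*.\tag{4}$$
Hence the large language of a finite-state supervisor is effectively regular.

## III. Problem statement

Let $Q_H\subseteq Q$ be the set of safe states, with $q_0\in Q_H$. The specification $K$ consists of the strings whose paths stay in $Q_H$. An *instance* consists of the plant, the attacks and $K$. A supervisor is *safe* if $L_a(\mathcal S)\subseteq K$. Put
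$$\mathcal L(K)=\{L_a(\mathcal S):\mathcal S\text{ is safe}\}.$$
By Proposition 1, these are the nonempty closed sublanguages of $K$ that are CA-controllable and CA-observable.

The least large language is $K_{\min}=L(G)\cap(\Sigma_{uc}\cup\Sigma_c^a)^*$. Therefore a safe supervisor exists if and only if
$$K_{\min}\subseteq K.\tag{5}$$
In that case we call $K$, and the instance, *feasible*. Condition (5) is a reachability test in $G$.

**Maximal Supervisory Control Problem under Cyber Attacks (MSCP-CA):** Given an instance, find a safe supervisor $\mathcal S$ such that no safe supervisor $\mathcal S'$ satisfies $L_a(\mathcal S)\subsetneq L_a(\mathcal S')$.

We call such a supervisor and its large language *maximal*. If $K$ is CA-controllable and CA-observable, then $K$ is the only maximal language, and MSCP-CA is the problem solved in [5].

**Remark 1.** The maximal permissiveness result in [5, Theorem 4] compares supervisors that all achieve $K$, so it does not apply when $K\notin\mathcal L(K)$. Also, (1) selects an observation separately for each prefix, and hence $L_a(\mathcal S)$ may contain strings that no single attacked run produces. Our counterexamples use this feature. All our results concern the large language, as does the question posed in [5].

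**Example 1.** Let $G$ have initial state $1$ and transitions
$$(1,\alpha,1),\quad(1,\lambda,2),\quad(1,\mu,3),\quad(2,c,3),\quad(3,c,4).$$
Only state $4$ is unsafe. All events are observable, and $\Sigma_r=\{c\}$. For a set $I$ of positive integers, chosen in Examples 2 and 4, the attacked events have
$$A(\mu)=\{\mu,\lambda\},\qquad A(\lambda)=\{\lambda\}\cup\{\alpha^i\lambda c:i\in I\}.$$

The string $\alpha^n\mu c$ is unsafe, so a safe supervisor disables $c$ at every observation $\alpha^n\lambda$. Let $N=\{k:c\in\mathcal S(\alpha^k\lambda c)\}$. By (1), the large language of a safe supervisor is
$$K_{\min}\cup\{\alpha^n\lambda c:(n+I)\cap N\ne\emptyset\}.\tag{6}$$
If $n\in N$ and $(n+I)\cap N\neq\emptyset$, then the unsafe string $\alpha^n\lambda cc$ is admitted. Conversely, if there is no such $n$, enabling $c$ exactly at $\alpha^k\lambda c$, $k\in N$, is safe. Thus $\mathcal L(K)$ consists of the languages (6) in which no two elements of $N$ differ by a member of $I$.

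## IV. Solutions under finite attack languages

Finite attack languages describe deletions, replacements, and a bounded number of insertions per event. Let $B\ge1$ bound the length of their words. Define the closed languages
$$F_n=\{s\in L(G):|P(s)|\le n\},\qquad F_{-1}=\emptyset.$$
An *$n$-table* is a supervisor that disables all of $\Sigma_r$ at observations longer than $Bn$. There are finitely many $n$-tables, and we order them lexicographically.

We maximize the behavior one horizon at a time, in the spirit of the online policies of [10]. At each stage we fix the behavior already obtained, but not the decisions that produced it. A later stage may need to admit the same string through a different observation.

**Algorithm 1** (input: a feasible instance with finite attack languages, and a horizon $h$).

1. Set $M_{-1}=\emptyset$.
2. For $n=0,\dots,h$, consider the safe $n$-tables $\mathcal S$ with $L_a(\mathcal S)\cap F_{n-1}=M_{n-1}$. Let $\mathcal S_n$ be the first of them for which $L_a(\mathcal S)\cap F_n$ is maximal under inclusion. Set $M_n=L_a(\mathcal S_n)\cap F_n$.
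3. Output $\mathcal S_h$ and $M_h$.

All these tests are effective by (4).

**Definition 3.** An instance has *bounded deletions* if every closed path of $G$ that contains an observable transition also contains a transition with $\varepsilon\notin A_{tr}$. It has *no deletions* if $\varepsilon\notin A_{tr}$ for every observable transition.

Both conditions allow unobservable cycles. Our main result is the following.

**Theorem 1.** Suppose that all attack languages are finite. Then MSCP-CA is solvable if and only if
$$L(G)\cap(\Sigma_{uc}\cup\Sigma_c^a)^*\subseteq K.$$
When this condition holds:

1. Every member of $\mathcal L(K)$ is contained in a maximal member.
2. The language $M=\bigcup_nM_n$ defined by Algorithm 1 is maximal, and $L_a(\mathcal S_M)=M$. Whether $s\in M$ is decidable in space $2^{O(|s|+1)}$.
3. If deletions are bounded, then $\mathcal S_M(t)$ is computable in space $2^{O(|t|+1)}$.

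The constants in the space bounds depend on the instance.

Even with unbounded deletions, $\mathcal S_h$ is a safe finite-state supervisor whose large language agrees with $M$ on $F_h$.

**Example 2.** Take $I=\{1\}$ in Example 1. The members of $\mathcal L(K)$ are the languages $K_{\min}\cup\{\alpha^n\lambda c:n\in J\}$, where $J$ contains no two consecutive integers. Thus $K$ is not achievable, while $K_{\min}\cup(\alpha\alpha)^*\lambda c$ is maximal.

Here $K$ is CA-controllable. The state estimate computed from $K$ contains state $3$ at every observation $\alpha^k\lambda c$. A supervisor based on that estimate therefore achieves only $K_{\min}$.

## V. State-estimate-based maximal supervisors

We now allow infinite attack languages, provided that the attacker cannot change a certain event count.

**Definition 4.** The attacks are *count-preserving* if there is a set $\Sigma_s$, with $\Sigma_r\subseteq\Sigma_s\subseteq\Sigma_o$, such that $\|w\|=\|\sigma\|$ for every transition $tr=(q,\sigma,q')$ and every $w\in A_{tr}$. Here $\|w\|$ is the number of occurrences in $w$ of events of $\Sigma_s$.

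Suppose that $\Sigma_r\subseteq\Sigma_o$. The choice $\Sigma_s=\Sigma_o$ covers all event-by-event replacement attacks. The choice $\Sigma_s=\Sigma_r$ covers arbitrary regular attacks on the other observable events, as long as the events of $\Sigma_r$ can be neither altered nor forged.

Let $Q_{bad}$ be the set of states from which a state outside $Q_H$ can be reached by a possibly empty string over $\Sigma-\Sigma_r$. Estimates are computed from $K$ in [5], and from its supremal CA-controllable sublanguage in [9]. We compute them from the supervisor's own large language:
$$SE_{\mathcal S}(t)=\{\delta(q_0,s):s\in L_a(\mathcal S),\ t\in\Phi(s)\}.$$
The usual control law then becomes an equation for $\mathcal S$:
$$\mathcal S(t)=\Sigma-\{\sigma\in\Sigma_r:(\exists q\in SE_{\mathcal S}(t))\ \delta(q,\sigma)\in Q_{bad}\}.\tag{7}$$

**Theorem 2.** Suppose that the attacks are count-preserving and $K$ is feasible. Then (7) has a unique solution $\mathcal S^*$. This supervisor is maximal and computable, and its large language is decidable.

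**Example 3.** Let $K=\{\varepsilon,\alpha,\alpha\alpha,\beta,\mu\}$ and $L(G)=K\cup\{\beta\alpha,\mu\beta\}$. Let $\Sigma_r=\Sigma_o=\{\alpha,\beta\}$, and let the only attack be $A(\beta)=\{\beta,\alpha\}$.

The event $\beta$ must be disabled initially. The estimate computed from $K$ still treats $\beta$ as a possible cause of the observation $\alpha$, and it yields the language $\{\varepsilon,\alpha,\mu\}$. Equation (7) discards this cause and yields the maximal language $\{\varepsilon,\alpha,\alpha\alpha,\mu\}$.

## VI. Infinite attack languages

Outside the two classes above, a feasible instance may have no maximal supervisor.

**Example 4.** Take $I=\{1,2,\dots\}$ in Example 1, so that $A(\lambda)=\{\lambda\}\cup\alpha^+\lambda c$. The set $N$ now has at most one element. Hence $\mathcal L(K)$ is the strictly increasing chain
$$K_{\min}\cup\{\alpha^n\lambda c:n<k\},\qquad k=0,1,2,\dots$$
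Every safe supervisor of this four-state plant can be strictly improved.

Any infinite regular language can cause the same failure.

**Theorem 3.** Let $A$ be an infinite regular language. There is a feasible instance, over a larger alphabet, in which one event has attack language $A$, all other attack languages are finite, and no maximal supervisor exists. All its events are observable, one event is controllable, and $\Sigma_c^a=\emptyset$.

Theorems 1 and 3 together give an exact boundary.

**Corollary 1.** Let $\mathfrak A$ be a class of nonempty regular languages that contains all nonempty finite languages. Then MSCP-CA is solvable for every feasible instance with attack languages in $\mathfrak A$ if and only if $\mathfrak A$ contains no infinite language.

One might still hope to test solvability instance by instance. Recall that a $\Sigma^1_2$ property has the form "there is a set of integers such that, for all sets of integers, an arithmetical condition holds" [13].

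**Theorem 4.** For regular attack languages, solvability of MSCP-CA is $\Sigma^1_2$-complete under many-one reductions. Hardness holds for feasible instances with two controllable events, no deletions and no actuator attacks. Moreover, some such instance is solvable but has neither a decidable maximal language nor a computable maximal supervisor.

By contrast, the exact problem $L_a(\mathcal S)=K$ is decidable [9].

## VII. Implementation of maximal supervisors

The supervisors of Theorems 1 and 2 may use unbounded memory. This cannot be avoided in general.

**Theorem 5.**

1. There is a feasible instance with finite attack languages, no deletions and count-preserving attacks in which no maximal language is regular. In particular, no maximal supervisor is finite-state.
2. For feasible instances with finite attack languages and no deletions, it is undecidable whether a finite-state maximal supervisor exists. It is also undecidable whether a given safe finite-state supervisor is maximal.

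Finally, the hypothesis in Theorem 1(3) cannot be dropped.

**Theorem 6.** There is a feasible instance with finite attack languages in which $\mathcal L(K)$ has a greatest member, this language is decidable, and no computable supervisor achieves it.

Table I summarizes what is guaranteed for every feasible instance of each class.

**Table I. Guarantees for feasible instances.**

| Attack languages | Maximal language | Decidable maximal language | Computable maximal supervisor | Finite-state maximal supervisor |
|---|---|---|---|---|
| Regular, count-preserving | yes | yes | yes | no |
| Finite, bounded deletions | yes | yes | yes | no |
| Finite | yes | yes | no | no |
| Regular | no | no | no | no |

## VIII. Conclusions

For finite attack languages and for count-preserving attacks, we have extended the existence theorem of [5] to specifications that are not CA-controllable or not CA-observable. In both classes a reachability test decides whether a maximal supervisor exists. For arbitrary regular attack languages, the same question is $\Sigma^1_2$-complete.

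We have not proved that the space bounds of Theorem 1 are optimal. We also leave open whether finite-state maximal supervisors always exist for feasible instances with event-by-event replacement attacks only.

## Appendix A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $M=L_a(\mathcal S)$. Then $M$ is CA-controllable by (1). Let $s\sigma\in M$. If $\sigma\in\Sigma_r$, there is $t\in\Phi(s)$ with $\sigma\in\mathcal S(t)$, and this $t$ satisfies (2). Otherwise every $t$ in the nonempty set $\Phi(s)$ satisfies (2).

Conversely, assume both properties. We prove $L_a(\mathcal S_M)=M$ by induction on length. Both languages are closed and contain $\varepsilon$. Let $s$ belong to both, and let $s\sigma\in L(G)$.

- If $\sigma\notin\Sigma_r$, then $s\sigma$ belongs to both.
- If $\sigma\in\Sigma_r$ and $s\sigma\in M$, the observation $t$ in (2) has $\sigma\in\mathcal S_M(t)$.
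- If $\sigma\in\Sigma_r$ and $s\sigma\notin M$, then (3) disables $\sigma$ at every $t\in\Phi(s)$. ∎

*Proof of Theorem 1.* Feasibility is necessary by (5). Assume that it holds.

*Step 1: construction.* Let $\mathcal S$ be safe, and disable $\Sigma_r$ at all observations longer than $Bn$. The resulting $n$-table is safe by monotonicity. It admits the same strings of $F_n$ as $\mathcal S$, because their prefixes have no observations longer than $Bn$. Hence the set $\{L\cap F_n:L\in\mathcal L(K)\}$ is finite, and all its members are obtained from safe $n$-tables.

Fix $R\in\mathcal L(K)$ and let $\mathcal C=\{L\in\mathcal L(K):R\subseteq L\}$. Starting from $M_{-1}=\emptyset$, choose $M_n$ maximal in
$$\{L\cap F_n:L\in\mathcal C,\ L\cap F_{n-1}=M_{n-1}\},\tag{8}$$
and choose $L_n=L_a(\mathcal S_n)\in\mathcal C$ with $L_n\cap F_n=M_n$. The set (8) is finite. It is nonempty because we may use $R$ for $n=0$ and $L_{n-1}$ for $n>0$. When $R=K_{\min}$, we have $\mathcal C=\mathcal L(K)$, and Algorithm 1 is one way of making these choices.

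Let $M=\bigcup_nM_n$. Then
$$M\cap F_n=M_n=L_n\cap F_n\quad\text{for all }n\ge0.\tag{9}$$
It follows that $M$ is closed and CA-controllable, and that $R\subseteq M\subseteq K$.

*Step 2: $M$ is achievable.* Let $s\sigma\in M$. If $\sigma\notin\Sigma_r$, then (2) follows from CA-controllability. Suppose that $\sigma\in\Sigma_r$. By (9), for all large $n$ the supervisor $\mathcal S_n$ enables $\sigma$ at some member of $\Phi(s)$. Since $\Phi(s)$ is finite, one observation $t\in\Phi(s)$ serves for infinitely many $n$.

Let $s'\in M$, $t\in\Phi(s')$ and $s'\sigma\in L(G)$. Choose one of these $n$ with $s'\sigma\in F_n$. Then $s'\in L_n$ and $\sigma\in\mathcal S_n(t)$, so $s'\sigma\in L_n\cap F_n\subseteq M$. Thus $M$ is CA-observable, and Proposition 1 gives $L_a(\mathcal S_M)=M$.

*Step 3: $M$ is maximal.* Suppose that $M\subseteq L\in\mathcal L(K)$. Then $L\in\mathcal C$. If $L\cap F_{n-1}=M_{n-1}$, then $L\cap F_n$ belongs to (8) and contains $M_n$, so it equals $M_n$. By induction, $L=M$. This proves solvability, item 1, and the first sentence of item 2.

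*Step 4: space.* An $n$-table has $2^{O(n+1)}$ entries. Its languages $\Phi^{-1}(R_\sigma)$ have nondeterministic automata with $2^{O(n+1)}$ states. By (4) and the subset construction, its large language has a deterministic automaton whose states can be stored and updated in space $2^{O(n+1)}$.

Every test in Algorithm 1 reduces to reachability in a product of at most two such automata with automata for $K$, $F_{n-1}$ and $F_n$. By Savitch's theorem [14], each test takes deterministic space $2^{O(n+1)}$. Only three tables must be stored at a time: $\mathcal S_{n-1}$, a candidate, and a competitor. To decide whether $s\in M$, use (9) with $n=|s|$. This proves item 2.

*Step 5: bounded deletions.* Let $t\in\Phi(s)$. At most $|t|$ transitions on the path of $s$ have $\varepsilon\notin A_{tr}$. They cut the path into at most $|t|+1$ segments.

Each segment has at most $|Q|-1$ observable transitions. Otherwise, among its first state and the states reached after its first $|Q|$ observable transitions, two would coincide, contrary to Definition 3. Therefore
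$$|P(s)|\le|t|+(|t|+1)(|Q|-1)=(|t|+1)|Q|-1.$$
With $n=(|t|+1)|Q|$, the strings $s$ and $s\sigma$ in (3) lie in $F_n$. We may thus replace $M$ by $M_n$ in (3). Computing $\mathcal S_M(t)$ then takes one further reachability test for each event, within the bound of Step 4. ∎

## Appendix B. Proof of Theorem 2

*Existence and uniqueness.* If $t\in\Phi(s)$, then $\|t\|=\|s\|$. If $s'\sigma$ is a prefix of $s$ and $\sigma\in\Sigma_r$, then $\|s'\|<\|s\|$. Hence, by (1), whether $s\in L_a(\mathcal S)$ depends only on decisions at observations of count less than $\|s\|$. The right side of (7) therefore depends only on decisions at counts less than $\|t\|$. So (7) defines a unique $\mathcal S^*$ by recursion on the count.

*Computability.* Let $\mathcal S^{(n)}$ agree with $\mathcal S^*$ at counts less than $n$ and disable $\Sigma_r$ elsewhere. The two supervisors admit the same strings of count at most $n$. Clearly $\mathcal S^{(0)}$ is finite-state.

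Suppose that automata for $\mathcal S^{(n)}$ have been computed. The observations of count $n$ at which $\mathcal S^*$ disables $\sigma\in\Sigma_r$ form the set
$$\{t:\|t\|=n\}\cap\Phi\big(\{s\in L_a(\mathcal S^{(n)}):\delta(q_0,s\sigma)\in Q_{bad}\}\big).$$
This set is effectively regular by Section II, so we obtain automata for $\mathcal S^{(n+1)}$. Consequently $\mathcal S^*$ is computable and $L_a(\mathcal S^*)$ is decidable.

*Safety.* Feasibility means that $q_0\notin Q_{bad}$. An event outside $\Sigma_r$ cannot lead from $Q-Q_{bad}$ into $Q_{bad}$. If $s\in L_a(\mathcal S^*)$, $\sigma\in\Sigma_r$ and $\delta(q_0,s\sigma)\in Q_{bad}$, then (7) disables $\sigma$ at every $t\in\Phi(s)$. By induction, no string of $L_a(\mathcal S^*)$ reaches $Q_{bad}$, which contains $Q-Q_H$.

*Maximality.* Let $\mathcal S'$ be safe, with $L_a(\mathcal S^*)\subseteq L_a(\mathcal S')$. Suppose that $\sigma\in\mathcal S'(t)-\mathcal S^*(t)$. By (7), some $s\in L_a(\mathcal S^*)$ has $t\in\Phi(s)$ and $\delta(q_0,s\sigma)\in Q_{bad}$. Then $L_a(\mathcal S')$ contains $s\sigma$ and all its continuations in $L(G)$ over $\Sigma-\Sigma_r$. One of these is unsafe, a contradiction. Hence $\mathcal S'(t)\subseteq\mathcal S^*(t)$ for all $t$, and the two large languages are equal. ∎

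## Appendix C. Proof of Theorem 3

From now on we specify instances by closed regular languages $K\subseteq L(G)$ and by attack languages attached to events. A product of automata for $L(G)$ and $K$ supplies $G$ and $Q_H$. We always take $\Sigma_c^a=\emptyset$. Unless stated otherwise, events are observable, uncontrollable and not attacked, and $c$ is an observable controllable event.

We first generalize the role of $\mu$ in Example 1.

**Lemma 1** (restricting $c$ to $T$). Consider an instance with $c\in\Sigma_r$ in which the one-event string $c$ is not in $L(G)$. Let $T\subseteq\Sigma_o^*$ be regular. For each $x\in\Sigma_o$, add an event $\hat x$ with $A(\hat x)=\{\hat x,x\}$. Add $\hat\Sigma_o^*$ to both $K$ and $L(G)$. Add the strings $\hat tc$, $t\in\Sigma_o^*-T$, to $L(G)$ only.

Then the restrictions to $\Sigma_o^*$ of the new safe supervisors are exactly the old safe supervisors that enable $c$ only on $T$. For these supervisors, the new large language is the old one together with $\hat\Sigma_o^*$.

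*Proof.* Every large language of the new instance contains $\hat t$, and $t\in\Phi(\hat t)$. So a safe supervisor disables $c$ on $\Sigma_o^*-T$. Conversely, take an old safe supervisor with this property, and disable $\Sigma_r$ at all observations that contain a new event. Since $\Phi(\hat t)\cap\Sigma_o^*=\{t\}$, no added unsafe string is admitted. The observations of old strings are unchanged. ∎

*Proof of Theorem 3.* By the pumping lemma, there are words $x,y,z$ with $y\ne\varepsilon$ and $xy^dz\in A$ for all $d\ge0$. Put $w=xz$. Take new events $a,\#,\flat,c,e_1,\dots,e_6$, and set
$$
\begin{aligned}
A(e_1)&=\{a\},&A(e_2)&=\{\varepsilon,\#x\},&A(e_3)&=\{a,y\},\\
A(e_4)&=\{\#,z\flat\},&A(e_5)&=A,&A(e_6)&=\{\flat wc,\varepsilon\}.
\end{aligned}
$$
For $j\ge0$ and $d\ge1$, define
$$s_{j,d}=e_1^je_2e_3^de_4e_5e_6,\qquad t_{j,d}=a^j\#xy^dz\,\flat\,wc.$$
Let $L(G)$ be the prefix closure of the strings $s_{j,d}cc$, and let $K$ be that of the strings $s_{j,d}c$. Restrict $c$ to the regular set $T=\{t_{j,d}:j\ge0,d\ge1\}$. The instance is feasible. We claim that
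$$\Phi(s_{j,d})\cap T=\{t_{j+d,d'}:d'\ge1\},\qquad\Phi(s_{j,d}c)\cap T=\{t_{j,d}\}.\tag{10}$$

A word of $T$ contains each of $\#,\flat,c$ exactly once. It has only $a$'s before $\#$ and no $a$ after it.

- In the first set of (10), these facts force, in turn, the choices $\flat wc$ for $e_6$, $\#$ for $e_4$, $\varepsilon$ for $e_2$, and $a$ for each $e_3$. The event $e_5$ can then supply any word $xy^{d'}z$.
- In the second set, the plant supplies the $c$. This forces $\varepsilon$ for $e_6$, $z\flat$ for $e_4$, $\#x$ for $e_2$, $y$ for each $e_3$, and $w$ for $e_5$.

This proves (10). For a supervisor that enables $c$ only on $T$, put
$$J=\{n\ge1:(\exists d)\ c\in\mathcal S(t_{n,d})\}.$$
By (10), $s_{j,d}c\in L_a(\mathcal S)$ if and only if $j+d\in J$. So safe large languages are ordered exactly as their sets $J$ are. Again by (10), $\mathcal S$ is safe if and only if $c\in\mathcal S(t_{j,d})$ implies $j+d\notin J$.

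For a safe supervisor, each member of $J$ is therefore smaller than some nonmember, so $J$ has infinite complement. Conversely, let $J$ have infinite complement. For each $j\in J$, choose $d\geq 1$ with $j+d\notin J$, and enable $c$ exactly at the chosen words $t_{j,d}$. This safe supervisor realizes $J$.

No set is maximal among the sets with infinite complement. Hence no maximal supervisor exists. ∎

## Appendix D. Test systems

The remaining proofs use a common encoding.

A *block* of order $r$ over an alphabet $\Gamma$ is a tuple $(B_1,\dots,B_r)$ of nonempty regular languages such that $\varepsilon$ belongs to all of them or to none. Blocks are concatenated componentwise. We write a word $v$ for the component $\{v\}$.

A *family* $f$ of order $r_f$ consists of a finite alphabet $E_f$, whose letters $e$ name blocks $(B_1(e),\dots,B_{r_f}(e))$, and a regular language $W_f\subseteq E_f^*$. Each $w\in W_f$ describes a *test* $(D_1(w),\dots,D_{r_f}(w))$, the product of its blocks.

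A *test system* is a finite list of families with disjoint alphabets $E_f$. Each family is declared *free* or *forbidden*, and also *plain* or *switched*.

A *valuation* is a pair $(X,\theta)$ with $X\subseteq\Gamma^*$ and $\theta\in\{0,1\}$. A family is *active* if it is plain or if $\theta=1$. The *profile* of the valuation is
$$\{(f,w,j):f\text{ active},\ w\in W_f,\ 0\le j\le r_f,\ X\cap D_i(w)\ne\emptyset\text{ for }1\le i\le j\}.$$
The valuation and its profile are *safe* if the profile contains no triple $(f,w,r_f)$ with $f$ forbidden. We omit $\theta$ when all families are plain.

**Lemma 2.** From a test system one can compute a feasible instance, with at most two controllable events, that has the following properties.

1. Each safe supervisor $\mathcal S$ determines a safe valuation $(X,\theta)$, with $X$ computable from $\mathcal S$. Every safe valuation arises in this way, and it arises from a finite-state supervisor if $X$ is regular.
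2. Safe large languages are ordered by inclusion exactly as the corresponding profiles are.
3. If a safe large language is regular (respectively, decidable), then so is each set $\{w:(f,w,j)\text{ is in its profile}\}$.
4. If all blocks consist of finite languages, then all attack languages are finite. If no block contains $\varepsilon$, then there are no deletions.

*Proof.* Let $k$ be the largest order. Take new letters $p_1,\dots,p_k$ and write
$$m=p_1\cdots p_k,\qquad m_i=p_1\cdots p_i,\qquad m_i'=p_{i+1}\cdots p_k.$$
Encode the words over $\Gamma$ by the injective map
$$\kappa(\gamma_1\cdots\gamma_n)=m\gamma_1m\cdots\gamma_nm\,c^k.$$
Let $h_i$ be the morphism with $h_i(\gamma)=m_i'\gamma m_i$. For every $v\in\Gamma^*$ and $1\le i\le k$,
$$\kappa(v)=m_i\,h_i(v)\,m_i'\,c^k.\tag{11}$$

The events are the letters of $\Gamma$, the letters $p_i$, the block names, new events $\mathsf{in}_f$ and $\mathsf{out}$, the event $c$, and an unobservable controllable event $\tau$. Set
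$$
\begin{aligned}
A(\mathsf{in}_f)&=\{\mathsf{in}_f\}\cup\{m_i:1\le i\le r_f\},\\
A(e)&=\{e\}\cup\textstyle\bigcup_{i=1}^{r_f}h_i(B_i(e))\qquad(e\in E_f),\\
A(\mathsf{out})&=\{\mathsf{out}\}\cup\{m_i'c^{k-i+1}:1\le i\le k\}.
\end{aligned}
$$
Put $s_{f,w}=\mathsf{in}_f\,w\,\mathsf{out}$ if $f$ is plain, and $s_{f,w}=\tau\,\mathsf{in}_f\,w\,\mathsf{out}$ if $f$ is switched. Let $L(G)$ be the prefix closure of the strings $s_{f,w}c^{r_f}$, $w\in W_f$. Obtain $K$ by removing the strings $s_{f,w}c^{r_f}$ with $f$ forbidden. Finally, restrict $c$ to $T=\kappa(\Gamma^*)$. Feasibility and item 4 are immediate.

We claim that, for $1\le j\le r_f$,
$$\Phi(s_{f,w}c^{j-1})\cap T=\kappa(D_j(w)).\tag{12}$$
The inclusion $\supseteq$ follows from (11) by choosing index $j$ in every attack language.

For the other inclusion, take a word in the left side. It contains no block name, $\mathsf{in}_f$ or $\mathsf{out}$. So each piece chosen from the three kinds of attack language above has an index.

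Consider two consecutive nonempty pieces, with indices $i$ and $i'$. The first ends in $p_i$. The second begins with $p_{i'+1}$ if $i'<k$, and with a letter of $\Gamma\cup\{c\}$ if $i'=k$. In a word of $T$, the letter $p_i$ is followed by $p_{i+1}$ if $i<k$, and by a letter of $\Gamma\cup\{c\}$ if $i=k$. Hence $i=i'$.

Thus all nonempty pieces have one index $i$. An empty piece can also be given index $i$, by the condition on $\varepsilon$ in a block. The word has $(k-i+1)+(j-1)$ occurrences of $c$, and this number must be $k$. So $i=j$, and (12) follows from (11).

For a supervisor that enables $c$ only on $T$, put $X=\{v:c\in\mathcal S(\kappa(v))\}$, and let $\theta=1$ if and only if $\tau\in\mathcal S(\varepsilon)$. By (1) and (12),
$$s_{f,w}c^j\in L_a(\mathcal S)\iff(f,w,j)\text{ is in the profile of }(X,\theta).$$
Apart from the fixed set $\hat\Sigma_o^*$, the large language consists of these strings and their prefixes. A given valuation is realized by enabling $c$ exactly on $\kappa(X)$ and setting $\tau$ according to $\theta$. Items 1–3 now follow from Lemma 1. ∎

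## Appendix E. Proof of Theorem 4

*Membership.* A supervisor can be coded as a set of integers. By (1), the relation $s\in L_a(\mathcal S)$ is arithmetical in $\mathcal S$, uniformly in the instance. So are safety and strict inclusion of large languages. Solvability says that there is a safe $\mathcal S$ such that no safe $\mathcal S'$ has a strictly larger language. This is a $\Sigma^1_2$ statement.

*Hardness.* We encode recurrent computations by local constraints on a grid. This technique is due to Harel [15], and Finkel [16] uses it at the second analytical level. The additional step here is to turn satisfiability of the constraints into nonmaximality.

We use the normal form with set quantifiers [13, Ch. 16]. Every $\Sigma^1_2$ set of integers can be written as
$$\{e:(\exists\xi)(\forall\zeta)\,\neg\Pi(e,\xi,\zeta)\},\qquad\Pi=(\forall m)(\exists n)\,R(e,m,n,\xi,\zeta),$$
where $\xi=\xi_1\xi_2\cdots$ and $\zeta=\zeta_1\zeta_2\cdots$ are binary sequences and $R$ is computable.

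From $e$, construct a deterministic Turing machine that works on the cells $1,2,\dots$ and never halts. Cell $i$ holds $(\xi_i,\zeta_i)$ on a read-only track. Cell $0$ permanently holds $\#$ and is never visited. For $m=0,1,\dots$ in turn, the machine searches for a witness $n$. It visits cell $1$ in a distinguished state once after each success, and at no other time.

Let $\Lambda$ be the finite set of cell contents, where a content includes the state when the head is present. Let $\Lambda_*$ be the set of contents with the distinguished state. The content $C(i,j)$ of cell $i$ at time $j$ obeys a local rule
$$C(i+1,j+1)=o\big(C(i,j),C(i+1,j),C(i+2,j)\big).$$
Moreover, $\Pi(e,\xi,\zeta)$ holds if and only if $C(1,j)\in\Lambda_*$ for infinitely many $j$.

Let $\Gamma$ be the disjoint union of $\Lambda$ and $\{a,b,0,1,\rho,\bot,g\}$. The word $a^i\lambda b^j$ will assert that $C(i,j)=\lambda$. Below, $\beta\in\{0,1\}$, the letters $\lambda,\lambda_1,\dots,\lambda_4$ range over $\Lambda$, $d\ge1$, and $i,j,n\ge0$ unless restricted.

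The plain free families are:

- (A1) $(a^i\beta)$, $i\ge1$;
- (A2) $\big(a^i(\Lambda\cup\{\bot\})b^j\big)$;
- (A3) $\big(\{\rho,\bot\}a^nb^+\big)$.

The plain forbidden family is:

- (A4) $(a^i0,\ a^i1)$, $i\ge1$.

The switched forbidden families are:

- (B1) $(v)$, $v\in\Gamma^*\bot\Gamma^*$;
- (B2) $(\lambda b^j)$, $\lambda\ne\#$;
- (B3) $(a^i\beta,\ a^i\lambda)$, where $i\ge1$ and $\lambda$ is not a possible initial content of cell $i$ when $\xi_i=\beta$;
- (B4) $(a^i\lambda_1b^j,\ a^{i+1}\lambda_2b^j,\ a^{i+2}\lambda_3b^j,\ a^{i+1}\lambda_4b^{j+1})$, $\lambda_4\ne o(\lambda_1,\lambda_2,\lambda_3)$;
- (B5) $(\rho a^nb^d,\ a\lambda b^{n+d})$, $\lambda\notin\Lambda_*$;
- (B6) $(a^na^+g,\ a^ng)$.

All of these have regular descriptions by blocks without $\varepsilon$. For (B4), (B5) and (B6), use
$$(a,a,a,a)^i(\lambda_1,a\lambda_2,aa\lambda_3,a\lambda_4b)(b,b,b,b)^j,$$
$$(\rho,a\lambda)(a,b)^n(b,b)^d,\qquad(a,a)^n(a^+g,g).$$
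The others are described factor by factor. The condition in (B3) depends on $i$ only through whether $i=1$.

*Step 1: no safe profile with $\theta=1$ is maximal.* By (B6), $X$ contains at most one word $a^kg$. This word meets the first component of the $n$th test of (B6) exactly when $n<k$. Replace it by $a^{k+1}g$, or add $ag$ if there is no such word. No other family involves these words. The new valuation is safe and has a strictly larger profile.

*Step 2: profiles with $\theta=0$.* Let $\Psi_\xi$ be the profile of the safe valuation
$$\big(\{a^i\xi_i:i\ge1\}\cup\Gamma^*\bot\Gamma^*,\ 0\big).$$
This valuation meets every test of (A2) and (A3). By (A4), every safe profile with $\theta=0$ is contained in some $\Psi_\xi$. By (A1), distinct sequences $\xi$ give incomparable profiles. Hence every maximal safe profile is one of the $\Psi_\xi$.

*Step 3: $\Psi_\xi$ is nonmaximal if and only if $(\exists\zeta)\,\Pi(e,\xi,\zeta)$.* Suppose that the profile of a safe valuation $(X,\theta)$ strictly contains $\Psi_\xi$. By Step 2, $\theta=1$. By (B1), no word of $X$ contains $\bot$.

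The set $X$ meets every test of (A2), so we can choose $C(i,j)\in\Lambda$ with $a^iC(i,j)b^j\in X$ for all $i,j$. It also contains every $a^i\xi_i$. By (B2)–(B4), $C$ is the computation on $(\xi,\zeta)$ for some $\zeta$. By (A3), for each $n$ the set $X$ contains a word $\rho a^nb^d$. By (B5), $C(1,n+d)\in\Lambda_*$. Thus $\Pi(e,\xi,\zeta)$ holds.

Conversely, suppose that $\Pi(e,\xi,\zeta)$ holds, and let $C$ be the corresponding computation. Put
$$X=\{a^i\xi_i:i\ge1\}\cup\{a^iC(i,j)b^j:i,j\ge0\}\cup\{\rho a^nb^d:C(1,n+d)\in\Lambda_*\}.$$
Then $(X,1)$ is safe. Its profile contains $\Psi_\xi$, and it also contains the triples $(f,w,0)$ with $f$ switched.

The maximal safe profiles are therefore exactly the $\Psi_\xi$ with $(\forall\zeta)\,\neg\Pi(e,\xi,\zeta)$. Lemma 2 completes the reduction.

*The last assertion.* Let $\Pi$ say that $\zeta$ contains a $1$ and that, for every $i$, if $\zeta$ begins with $0^i1$ then program $i$ computes $\xi$. This predicate has the required $\forall\exists$ form. The maximal profiles are now the $\Psi_\xi$ with $\xi$ noncomputable. By (A1) and Lemma 2, $\xi$ can be computed from the corresponding large language, and from any supervisor that achieves it. ∎

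## Appendix F. Proof of Theorem 5

*Item 1.* Over $\Gamma=\{a,b,z,1,2\}$, consider the family of tests
$$\big(a^p\{1,2\}b^qz^n,\ \ a^{p+1}\beta b^{q+1}z^{\beta n}\big),\qquad p,q\ge0,\ n\ge1,\ \beta\in\{1,2\}.\tag{13}$$
Its description $w(p,q,n,\beta)$ is the word of block names for
$$(a,a)^p\,(\{1,2\},a\beta b)\,(b,b)^q\,(z,z^\beta)^n.$$
A diagonal step $(p,q)\mapsto(p+1,q+1)$ also underlies the example in [17] of an automatic tree with no regular 2-coloring. Here the coordinate $n$ will force a regular maximal solution to alternate along the diagonals.

To preserve counts, we encode (13) directly instead of using Lemma 2. Take two disjoint copies of $\Gamma$ and of the block names, marked by superscripts that are read modulo $2$. Add events $\eta$ and $c$, and set
$$A(e^{(i)})=\{e^{(i)}\}\cup B_1(e)^{(i)}\cup B_2(e)^{(i+1)},\qquad A(\eta)=\{\eta,c\}.$$
Let $L(G)$ be the prefix closure of the strings $w^{(\ell)}\eta^\ell cc$, where $w$ is a description and $\ell\ge0$. Let $K$ be that of the strings $w^{(\ell)}\eta^\ell c$. Restrict $c$ to
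$$T=\{v^{(\ell)}c^\ell:v\in\Gamma^*,\ \ell\ge0\}.$$
This feasible instance has finite attack languages and no deletions. It is count-preserving with $\Sigma_s=\{c,\eta,\hat c,\hat\eta\}$.

In a word of $T$, the number of $c$'s determines all superscripts. Hence, for $j=1,2$,
$$\Phi(w^{(\ell)}\eta^\ell c^{j-1})\cap T=D_j(w)^{(\ell+j-1)}c^{\ell+j-1}.\tag{14}$$

Write $t_\beta(\ell,p,q,n)=(a^p\beta b^qz^n)^{(\ell)}c^\ell$. For a supervisor that enables $c$ only on $T$, let $Y$ be the set of quadruples $(\ell,p,q,n)$ for which $c$ is enabled at $t_1$ or at $t_2$. By (14), the string $w(p,q,n,\beta)^{(\ell)}\eta^\ell c$ is admitted exactly when $(\ell,p,q,n)\in Y$. So safe large languages are ordered as their sets $Y$ are.

Also by (14), the supervisor is safe exactly when, for each $(\ell,p,q,n)\in Y$ and each $\beta$, it disables $c$ at $t_\beta(\ell+1,p+1,q+1,\beta n)$. Thus a set $Y$ comes from a safe supervisor if and only if none of its members has both words excluded in this way. Equivalently, $Y$ contains no triple of the form
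$$(\ell,p,q,n),\qquad(\ell,p,q,2n),\qquad(\ell+1,p+1,q+1,2n).\tag{15}$$

Suppose that a maximal language is regular. After erasing superscripts, we see that
$$\{w(p,q,n,1)\eta^\ell:(\ell,p,q,n)\in Y\}$$
is regular. Choose an even $N\ge2$ such that all $N$th powers in its syntactic monoid are idempotent. Then adding $N$ to a coordinate that is at least $N$ does not change membership in $Y$. Put $Y'=\{(\ell,p,q):(\ell,p,q,N)\in Y\}$. We claim that
$$(\ell,p,q)\notin Y'\iff\min(\ell,p,q)\ge1\text{ and }(\ell-1,p-1,q-1)\in Y'.\tag{16}$$

The implication $\Leftarrow$ follows from (15) with $n=N$. For $\Rightarrow$, note that $(\ell,p,q,2N)\notin Y$. By maximality, this quadruple lies in a triple (15) whose other two members are in $Y$. It cannot be the first or second member, because neither $(\ell,p,q,4N)$ nor $(\ell,p,q,N)$ is in $Y$. So it is the third member, which proves (16).

By induction, $(\ell,p,q)\in Y'$ if and only if $\min(\ell,p,q)$ is even. Hence $(N+1,N,N+1)\in Y'$ but $(N+1,2N,N+1)\notin Y'$. This contradicts the choice of $N$.

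*Item 2.* Let $\mathcal T_0$ be the test system whose only family $f$ is (13), declared forbidden. Its profiles correspond to the sets $Y$ of triples $(p,q,n)$ for which $X$ meets $a^p\{1,2\}b^qz^n$. The argument above, with the coordinate $\ell$ deleted, shows that $\{w:(f,w,1)\in\Psi\}$ is nonregular for every maximal safe profile $\Psi$ of $\mathcal T_0$.

Now take a deterministic Turing machine started on a blank one-way tape, and use the notation of Appendix E. Form a test system with the plain free family (A2) and the following switched forbidden families:

- (B1), (B2) and (B4);
- $(a^i\lambda)$, where $i\ge1$ and $\lambda$ is not the initial content of cell $i$;
- $(a^i\lambda b^j)$, where $\lambda$ contains the halting state;
- the family of $\mathcal T_0$, over a disjoint alphabet.

All blocks are finite and exclude $\varepsilon$. Let $\Psi$ be the profile of $(\Gamma^*\bot\Gamma^*,0)$. It contains every profile with $\theta=0$. By Lemma 2, it is realized by a safe finite-state supervisor $\mathcal S_\bot$, which we can construct.

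As in Step 3 of Appendix E, a safe profile strictly containing $\Psi$ yields an infinite computation that avoids the halting state, and such a computation yields such a profile. So $\mathcal S_\bot$ is maximal if and only if the machine halts.

The words tested by $\mathcal T_0$ occur in no other family. A maximal safe profile with $\theta=1$ therefore restricts to a maximal safe profile of $\mathcal T_0$. By Lemma 2, its large language is nonregular. Hence a finite-state maximal supervisor exists if and only if $\Psi$ is maximal, that is, if and only if the machine halts. ∎

## Appendix G. Proof of Theorem 6

We use computably inseparable sets, as Hanf did for tilings [18]. Let $U_0,U_1$ be disjoint computably enumerable sets such that no decidable set contains $U_0$ and avoids $U_1$ [13]. Put $\alpha_\beta(e)=\mathsf l\,a^e\,\mathsf r_\beta$ for $e\ge0$ and $\beta\in\{0,1\}$.

Take a nonhalting deterministic Turing machine, started on a blank one-way tape, that enumerates both sets. When it finds $e\in U_\beta$, it writes $\alpha_\beta(e)$, finishing with $\mathsf r_\beta$. It moves off this word and then erases it, starting with $\mathsf r_\beta$. It makes no other use of $\mathsf r_0$ and $\mathsf r_1$.

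Let $C_j$ be the configuration at time $j$, written on $j+2$ cells. Let $\Lambda$ consist of $\#$ and the cell contents. The infinite word
$$Z=\#C_0\#C_1\#C_2\#\cdots$$
has the factor $\alpha_\beta(e)$ if and only if $e\in U_\beta$.

Define $o:\Lambda^3\to\Lambda^+$ as follows. If the middle letter is a cell content, the value is the next content of that cell, with a neighboring $\#$ read as a cell without the head. If the middle letter is $\#$, the value is a blank followed by $\#$. On triples that cannot occur, choose any letter. For $u=u_0\cdots u_n$ with $n\ge1$, put
$$F(u)=\#C_0\#\;o(u_0u_1u_2)\cdots o(u_{n-2}u_{n-1}u_n),$$
and put $F(u)=\varepsilon$ if $|u|\le1$. For $|u|\ge2$ we have $|F(u)|\ge|u|+2$. If $u$ is a prefix of $Z$, then so is $F(u)$.

Let $u^-$ be $u$ without its last letter. Call $(u,y)$ an *error pair* if $|u|\ge2$ and $y$ is obtained from a prefix of $F(u)$ longer than $F(u^-)$ by changing its last letter to another letter of $\Lambda$.

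Over $\Gamma=\Lambda\cup\{\diamond\}$, with $N\ge0$, take the following plain families:

- (C1) forbidden: $(u\Lambda^{\le N},\ y\Lambda^{\le N})$, where $(u,y)$ is an error pair;
- (C2) forbidden: $\big(\#\Lambda^{\le N}\alpha_\beta(e),\ \diamond\alpha_\beta(e)\big)$;
- (C3) free: $\big(\{\diamond\alpha_0(e),\diamond\alpha_1(e)\}\big)$.

To describe (C1), use the block $(u_0u_1,\#C_0\#)$ and then the blocks $(u_i,o(u_{i-2}u_{i-1}u_i))$. In the last block used, truncate the second component and change its final letter. Then append $N$ blocks $(\Lambda\cup\{\varepsilon\},\Lambda\cup\{\varepsilon\})$. An automaton that remembers two letters recognizes these descriptions.

To describe (C2), use $(\#,\diamond)(\Lambda\cup\{\varepsilon\},\{\varepsilon\})^N(\mathsf l,\mathsf l)(a,a)^e(\mathsf r_\beta,\mathsf r_\beta)$. For (C3), use $(\diamond\mathsf l)(a)^e(\{\mathsf r_0,\mathsf r_1\})$. All these blocks are finite.

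*Step 1: if $X$ is safe, every $v\in X\cap\Lambda^*$ with $|v|\ge2$ is a prefix of $Z$.* Suppose not, and let $y$ be the shortest prefix of $v$ that is not a prefix of $Z$.

If $|y|\le4$, let $u$ consist of the first two letters of $v$. If $|y|>4$, let $u$ be the shortest prefix of $Z$ with $|F(u)|\ge|y|$. In the second case $|u|\ge3$ and $|y|>|F(u^-)|\ge|u|+1$, so $u$ is a prefix of $v$.

In both cases $(u,y)$ is an error pair. With $N=|v|$, the word $v$ lies in both components of its test in (C1). This contradicts safety.

*Step 2: there is a greatest safe profile.* Let
$$X^\circ=\{v:v\text{ is a prefix of }Z\}\cup\{\diamond\alpha_\beta(e):e\notin U_\beta\}.$$
If $X^\circ$ meets the first component of a test in (C1), then $u$ and $F(u)$ are prefixes of $Z$. So $y$ is not, and $X^\circ$ misses the second component. If $X^\circ$ meets the first component of a test in (C2), then $e\in U_\beta$, and again it misses the second. Thus $X^\circ$ is safe. It meets every test in (C3), because $U_0\cap U_1=\emptyset$.

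By Step 1, a safe set $X$ can meet a first component in (C1) or (C2) only in prefixes of $Z$, which belong to $X^\circ$. It never meets both components of such a test. So its profile is contained in that of $X^\circ$. By Lemma 2, $\mathcal L(K)$ has a greatest member. This member is the only maximal one, so it is decidable by Theorem 1.

*Step 3: no computable supervisor achieves it.* Let $X$ be safe and have the greatest profile. If $e\in U_\beta$, then $X$ meets the first component of a test in (C2) for these $e$ and $\beta$. Hence $\diamond\alpha_\beta(e)\notin X$, and (C3) gives $\diamond\alpha_{1-\beta}(e)\in X$.

The set $\{e:\diamond\alpha_1(e)\in X\}$ therefore contains $U_0$ and avoids $U_1$. So $X$ is undecidable, and Lemma 2 shows that the supervisor is not computable. ∎
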